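\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[A Counting Proof of an Inequality]{A Counting Proof of an Inequality for\\ Negative Definite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lifshits, Schilling and Tyurin used the L\'evy--Khintchine formula to show that
$$
   \E\,\psi(X-Y)\leq \E\,\psi(X+Y)
$$
whenever $X,Y$ are i.i.d.\ in $\R^n$ and $\psi:\R^n\to\R$ is continuous and negative definite. We obtain this in a few lines from Schoenberg's definition of negative definiteness and the linearity of expectation. No moment condition is needed, and continuity may be weakened to Borel measurability. We explain the link with the energy distance and show by an example that assuming the defining inequality for a bounded number of points is not enough.
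\end{abstract}

\maketitle

\section{Introduction}

The difference of two i.i.d.\ real random variables is, on average, no larger in modulus than their sum: $\E|X-Y|\leq\E|X+Y|$. Buja, Logan, Reeds and Shepp \cite{BLRS} established the analogue for random vectors and the powers $\|\cdot\|_2^\alpha$, $0<\alpha\leq2$, of the Euclidean norm. These powers are negative definite, and Lifshits, Schilling and Tyurin \cite[Theorem~2.1]{LST} went on to prove
\begin{equation}\label{e:main}
   \E\,\psi(X-Y)\leq \E\,\psi(X+Y)
\end{equation}
for all continuous negative definite $\psi:\R^n\to\R$ and all i.i.d.\ $X,Y$ in $\R^n$.

There are two proofs in \cite{LST}, one by characteristic functions and one by a Gaussian process. Both rest on the L\'evy--Khintchine representation theorem. The related results of Li and Madiman \cite[Section~7.3]{LM} also start from integral representations. Alternatively, under a moment condition, \eqref{e:main} says that the energy distance between the laws of $X$ and $-X$ is non-negative. This can be proved by a Hilbert space embedding or by the convergence of empirical measures; see Lyons \cite[(3.3), (3.4)]{Lyons} for metrics and \cite{SSGF} for semimetrics.

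The proof below needs no representation, embedding or law of large numbers, and it never asks whether an expectation is finite. We write down the definition of negative definiteness at $2N$ independent random points, take expectations and count the terms.

The ingredients are known. The closest earlier argument is the two-sample approximation indicated in \cite[(3.3)]{Lyons} and carried out in \cite[Lemma~3.16]{Jak}, which starts from the same finite inequality and assumes finite first moments. Averaging a finite inequality over a sample so large that the diagonal becomes negligible is also an old device. It is used for bounded kernels by Siegmund-Schultze and von Weizs\"acker \cite[proof of Proposition~2]{SW}, and for indicators in \cite[Proposition~2.1]{LM}, where the approach is credited to Katona. Our contribution is the observation that, when these two ideas are combined, the exceptional terms have the favourable sign. They can simply be dropped, and \eqref{e:main} follows in full generality.

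Section~\ref{s:main} contains the whole proof. The remaining sections are complements: Section~\ref{s:energy} concerns the energy distance, and Section~\ref{s:counter} explains why $N$ has to be arbitrarily large.

\section{Main result}\label{s:main}

We use the standard definition, which originates with Schoenberg \cite{Sch}; see also \cite[\S7]{BF}. A function $\psi:\R^n\to\R$ is \emph{negative definite} if it is even, $\psi(0)\geq0$, and
\begin{equation}\label{e:def}
   \sum_{j,k=1}^m c_jc_k\,\psi(\xi_j-\xi_k)\leq0
\end{equation}
for all $m\geq1$, all points $\xi_1,\dots,\xi_m\in\R^n$ and all real weights with $c_1+\dots+c_m=0$. The points $\xi,0$ with weights $1,-1$ give $\psi(\xi)\geq\psi(0)\geq0$. Thus the expectations below are well defined in $[0,\infty]$.

\begin{theorem}\label{t:main}
Suppose that $\psi:\R^n\to\R$ is negative definite and Borel measurable (for instance, continuous), and that $X,Y$ are i.i.d.\ random vectors in $\R^n$. Then
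$$
   \E\,\psi(X-Y)\leq \E\,\psi(X+Y).
$$
\end{theorem}

\begin{proof}
Let $N\geq2$ and let $X_1,\dots,X_N,Y_1,\dots,Y_N$ be independent copies of $X$. Give each point $X_j$ the weight $1$ and each point $-Y_j$ the weight $-1$. Then \eqref{e:def} reads
$$
   \sum_{j,k=1}^N\psi(X_j-X_k)+\sum_{j,k=1}^N\psi(Y_j-Y_k)
   \leq 2\sum_{j,k=1}^N\psi(X_j+Y_k).
$$
Since $\psi\geq0$, we may drop the terms with $j=k$ on the left and take expectations:
\begin{equation}\label{e:count}
   2N(N-1)\,\E\,\psi(X-Y)\leq 2N^2\,\E\,\psi(X+Y).
\end{equation}
Divide by $2N^2$ and let $N\to\infty$.
\end{proof}

\begin{remark}
The second sample is what removes all questions of integrability. The more obvious choice of the points $X_j$ and $-X_j$ gives
$$
   \sum_{j,k}\psi(X_j-X_k)\leq\sum_{j,k}\psi(X_j+X_k),
$$
whose case $\psi(\xi)=\sqrt{|\xi|}$, $n=1$, was Problem~2 of the 2021 International Mathematical Olympiad. Here the diagonal terms $\psi(2X_j)$ stand on the larger side, so one would need a truncation or a bound for $\E\,\psi(2X)$. With two samples, every term on the larger side has the law of $\psi(X+Y)$.
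\end{remark}

\begin{remark}
In \cite{LST} the continuous real-valued negative definite functions are presented in the form
$$
   \psi(\xi)=a+\tfrac12\langle Q\xi,\xi\rangle
   +\int_{\R^n\setminus\{0\}}\big(1-\cos\langle\xi,u\rangle\big)\,\nu(du),
$$
with $a\geq0$, a symmetric positive semidefinite matrix $Q$ and a L\'evy measure $\nu$. No representation theorem is needed to see that Theorem~\ref{t:main} covers all of them. Such a $\psi$ is even, $\psi(0)=a$, and with $v=\sum_jc_j\xi_j$ the left side of \eqref{e:def} equals
$$
   -\langle Qv,v\rangle
   -\int_{\R^n\setminus\{0\}}\Big|\sum_jc_je^{i\langle\xi_j,u\rangle}\Big|^2\nu(du)\leq0.
$$
The substance of the L\'evy--Khintchine theorem is the opposite implication, which we do not use.
\end{remark}

\section{A relation to the energy distance}\label{s:energy}

The same count proves the energy distance inequality of \cite[(3.3)]{Lyons} on any measurable space $S$, without moment conditions.

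\begin{proposition}
Let $\rho:S\times S\to[0,\infty)$ be symmetric and jointly measurable. Assume that $\sum_{j,k}c_jc_k\,\rho(s_j,s_k)\leq0$ for every finite family of points $s_j\in S$ and real weights $c_j$ with sum zero. Let $U,U',V,V'$ be independent random elements of $S$, where $U'$ has the law of $U$ and $V'$ has the law of $V$. Then, in $[0,\infty]$,
$$
   \E\,\rho(U,U')+\E\,\rho(V,V')\leq2\,\E\,\rho(U,V).
$$
\end{proposition}

\begin{proof}
For $N\geq2$ take $N$ copies of $U$ with weight $1$ and $N$ copies of $V$ with weight $-1$, all independent. Dropping the diagonal terms and taking expectations as before, we find
$$
   N(N-1)\big(\E\,\rho(U,U')+\E\,\rho(V,V')\big)\leq2N^2\,\E\,\rho(U,V).
$$
Divide by $N^2$ and let $N\to\infty$.
\end{proof}

Theorem~\ref{t:main} corresponds to $\rho(\xi,\eta)=\psi(\xi-\eta)$, $U=X$ and $V=-Y$.

\section{A counterexample}\label{s:counter}

The only limit in our proof is $(N-1)/N\to1$. One might hope to avoid it by a better choice of a fixed number of points and weights. However, \eqref{e:main} can fail if \eqref{e:def} is assumed only for $m\leq2N$. Fix $N\geq2$, put $\Lambda(\xi)=\max\{1-|\xi|,0\}$ and consider
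$$
   \psi_N(\xi)=2N-1+\big(1-2N\Lambda(\xi)\big)\cos\pi\xi,\qquad\xi\in\R.
$$
This function is continuous and even, and $\psi_N(0)=0$. Given $m\leq2N$ points $\xi_j\in\R$ and real weights $c_j$ with sum zero, set
$$
   f=\sum_{j=1}^mc_j\,e^{i\pi\xi_j}\,\mathbf 1_{[\xi_j,\xi_j+1]}.
$$
The $j$th and $k$th intervals overlap in a set of length $\Lambda(\xi_j-\xi_k)$, and $f$ vanishes outside a set of measure at most $2N$. Hence, by the Cauchy--Schwarz inequality,
$$
   \sum_{j,k=1}^mc_jc_k\,\psi_N(\xi_j-\xi_k)
   =\Big|\int_\R f(t)\,dt\Big|^2-2N\int_\R|f(t)|^2\,dt\leq0.
$$
So $\psi_N$ satisfies \eqref{e:def} for $m\leq2N$, which is all that was used to derive \eqref{e:count}.

Now let $X,Y$ be independent and uniform on $\{2k+\frac12:k=1,\dots,M\}$. Then $X+Y$ is an odd integer, while $X-Y$ is an even integer that vanishes with probability $1/M$. Therefore
$$
   \E\,\psi_N(X-Y)=2N\Big(1-\frac1M\Big),\qquad \E\,\psi_N(X+Y)=2N-2.
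$$
For $M>N$ this violates \eqref{e:main}. As $M\to\infty$ the ratio of the two expectations tends to $N/(N-1)$. Thus the constant in \eqref{e:count} is the best one that follows from the $2N$-point condition.

\end{document}
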